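# THE WORST-CASE COST OF RANGE RESTRICTION IN ITERATIVE LAVRENTIEV REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.**
Morigi, Reichel, and Sgallari proposed two Galerkin methods for Lavrentiev regularization of a symmetric positive semidefinite system $Hx=g$ with data error at most $\varepsilon$. The first uses Krylov subspaces generated by $g$. The second is range restricted and uses those generated by $Hg$. Both stop when the residual norm is at most $\eta\varepsilon^s$, where $\eta>1$ and $0<s<1$ are fixed. We determine the worst-case number of steps of the second method, in exact arithmetic, over all such matrices and exact solutions of norm at most one. As $\varepsilon\to0$, this number has order $\varepsilon^{-3s/5}$ if $s\le5/6$, and it is asymptotic to $\varepsilon^{2-3s}/(4(\eta^2-1))$ if $s>5/6$. The first method never needs more than $O(\varepsilon^{-s/2}\log(1/\varepsilon))$ steps, and on our extremal problems it stops after one step. Replacing the Galerkin condition by residual minimization lowers the worst case to order $\varepsilon^{-s/2}$. No choice of iterates from the range restricted subspaces improves this order, even on problems for which the first method stops after one step.

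*AMS subject classification:* 65F22, 65F10, 65R30.

*Key words:* Ill-posed problem, Lavrentiev regularization, range restricted Krylov subspace, discrepancy principle, lower bound.

## 1 Introduction

This paper studies the cost of computing regularized solutions of

$$Hx=g,\qquad g=H\hat x+e,\qquad H\in\mathbb R^{n\times n}. \tag{1.1}$$

The matrix $H$ is symmetric and positive semidefinite, and its eigenvalues may be arbitrarily small or vanish. The vector $\hat x$ is the desired solution and $e$ is an error in the data. Fix $0<s<1$ and $\eta>1$, let $0<\varepsilon<1$, and put

$$\rho=\varepsilon^s,\qquad \kappa=(\eta^2-1)^{1/2}.$$

We call the problem (1.1) *admissible* if

$$\|H\|\le1,\qquad\|\hat x\|\le1,\qquad\|e\|\le\varepsilon,\qquad\|g\|>\rho. \tag{1.2}$$

Here $\|\cdot\|$ is the Euclidean or spectral norm. The order $n$ is unrestricted, and arithmetic is exact.

Lavrentiev regularization approximates $\hat x$ by the solution $x(\lambda)$ of

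$$(H+\lambda I)x=g,\qquad\lambda>0. \tag{1.3}$$

Morigi, Reichel, and Sgallari [10] project (1.3) onto the subspaces

$$\mathcal K_\ell=\operatorname{span}\{g,Hg,\dots,H^{\ell-1}g\},\qquad
\mathcal R_k=\operatorname{span}\{Hg,H^2g,\dots,H^kg\},$$

where $\mathcal R_0=\{0\}$. Let $x_\ell(\lambda)\in\mathcal K_\ell$ and $w_k(\lambda)\in\mathcal R_k$ denote the Galerkin solutions of (1.3). In step $\ell$, the parameter $\lambda_\ell$ is determined by

$$\lambda_\ell\|x_\ell(\lambda_\ell)\|=\rho. \tag{1.4}$$

This is the Gauss quadrature equation (3.7) of [10], written in terms of $\lambda_\ell=1/\beta_\ell$. The iterate of *Method 1* is $x_\ell(\lambda_\ell)$, and that of *Method 2* is $w_{\ell-1}(\lambda_\ell)$. Each method stops at the first step whose iterate satisfies

$$\|Hx-g\|\le\eta\rho. \tag{1.5}$$

We denote the stopping indices by $\ell_1$ and $\ell_2$. A step costs one product with $H$. The definitions remain meaningful when the subspaces cease to grow.

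The iterates of Method 2 are orthogonal to the null space of $H$. In [10] this method is found to be the more accurate one for smooth solutions, and values $0.8\le s\le0.9$ are recommended. Range restriction appears inexpensive there, since $\ell_2-\ell_1$ lies between $-2$ and $6$ in all reported comparisons. No bound for $\ell_2$ is given. The usual estimate for the conjugate gradient method does not apply, because $\mathcal R_k$ is not generated by the right-hand side of (1.3).

Range restricted subspaces have mostly been studied together with residual minimization. Hanke [4, Chapter 6] analyzes the method MR-II, and comparisons with the standard subspaces can be found in [1, 7, 8]. For a discrepancy level $\rho$, the benchmark is $\rho^{-1/2}$ steps: minimal residual iteration achieves this order on semidefinite problems, and in the worst case it cannot be improved; see Nemirovskii [11, 12] and [4, Chapter 5]. It is also known that Galerkin residuals can be much larger than minimal residuals [2], that the conjugate gradient method cannot safely be stopped by the discrepancy principle [4, Chapter 4], and that Galerkin methods have difficulties with inconsistent systems [9]. We know of no earlier determination of the cost of a range restricted Galerkin method for (1.3).

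We show that the largest value of $\ell_2$ over all admissible problems behaves, as $\varepsilon\to0$, like

$$\Theta(\varepsilon^{-3s/5})\quad\text{if } s\le\tfrac56,\qquad\qquad
(1+o(1))\,\frac{\varepsilon^{2-3s}}{4(\eta^2-1)}\quad\text{if } s>\tfrac56. \tag{1.6}$$

The same holds if only problems with $\ell_1=1$ are considered. For every $s$, the exponent in (1.6) is larger than the benchmark exponent $s/2$. For instance, when $s=0.9$, Method 2 may need about $\varepsilon^{-0.7}$ steps, whereas Method 1 always stops within $O(\varepsilon^{-0.45}\log(1/\varepsilon))$ steps. We also show that the best order obtainable by any other choice of iterates from $\mathcal R_{\ell-1}$ is $\varepsilon^{-s/2}$.

Section 2 derives formulas for the residuals, and Section 3 proves the upper bound in (1.6). Section 4 constructs problems that attain it, including problems with smooth solutions. Section 5 determines how much can be gained by modifying Method 2, and Section 6 discusses the scope of the results. All limits refer to $\varepsilon\to0$, and constants are independent of $\varepsilon$ and $n$.

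## 2 The residuals of the two methods

We use the energy norm $\|x\|_\lambda=(x^T(H+\lambda I)x)^{1/2}$, which satisfies $\lambda\|x\|^2\le\|x\|_\lambda^2$. We also use the known fact that $\|x_\ell(\lambda)\|$ is nondecreasing in $\ell$ and bounded by $\|x(\lambda)\|$; see [10, Section 3] and [5].

**PROPOSITION 2.1.** *For an admissible problem, (1.4) has a unique solution for every $\ell\ge1$, and*

$$\lambda_1\ge\lambda_2\ge\dots\ge\lambda_-:=\rho-\varepsilon. \tag{2.1}$$

*Moreover, $\ell_1=O(\rho^{-1/2}\log(1/\rho))$, uniformly over admissible problems.*

**PROOF.** We have $Hg\ne0$, since otherwise $\|g\|^2=g^Te$, which contradicts $\|g\|>\varepsilon$. Hence $\lambda\|x_\ell(\lambda)\|$ is strictly increasing in $\lambda$, with limit $\|g\|$ at infinity. By (1.1) and (1.2),

$$\lambda\|x_\ell(\lambda)\|\le\lambda\|x(\lambda)\|\le\lambda+\varepsilon.$$

This gives existence, uniqueness, and the lower bound in (2.1). The ordering follows from the monotonicity in $\ell$.

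The vector $r=g-(H+\lambda_\ell I)x_\ell(\lambda_\ell)$ is orthogonal to $x_\ell(\lambda_\ell)$. Therefore

$$\|g-Hx_\ell(\lambda_\ell)\|^2=\rho^2+\|r\|^2. \tag{2.2}$$

It is also the $\ell$th conjugate gradient residual for a matrix with condition number at most $\chi=1+1/\lambda_-$. The Chebyshev bound gives $\|r\|\le2\sqrt\chi\,\exp(-2\ell/\sqrt\chi)\|g\|$. Since $\|g\|\le2$, the inequality $\|r\|\le\kappa\rho$ holds within the stated number of steps. □

Let $N$ be the largest dimension of the subspaces $\mathcal R_k$, and let $u_1=Hg/\|Hg\|,u_2,\dots,u_N$ be the associated Lanczos vectors. We choose their signs so that

$$Hu_j=-b_{j-1}u_{j-1}+a_ju_j-b_ju_{j+1},\qquad b_1,\dots,b_{N-1}>0,\quad b_0=b_N=0.$$

Denote the tridiagonal matrix of these coefficients by $J$, and its leading $k\times k$ submatrix by $J_k$. Since $\mathcal R_N$ lies in the range of $H$, the matrix $J$ is positive definite. It is irreducible with nonpositive off-diagonal entries, so $(J_k+\lambda I)^{-1}$ has positive entries for all $\lambda\ge0$.

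Put $d_j=u_j^Tg$. The vector $d=[d_1,\dots,d_N]^T$ satisfies $Jd=\|Hg\|e_1$, where $e_j$ denotes the $j$th axis vector. Hence every $d_j$ is positive. Define $D_j=D_j(\lambda)$ and $\xi_j=\xi_j(\lambda)$ by $D_1=a_1+\lambda$, $\xi_1=d_1$, and

$$D_{j+1}=a_{j+1}+\lambda-\frac{b_j^2}{D_j},\qquad
\xi_{j+1}=d_{j+1}+\frac{b_j}{D_j}\,\xi_j,\qquad1\le j<N. \tag{2.3}$$

We set $\xi_j=0$ for $j>N$.

**PROPOSITION 2.2.** *For $j\le N$, the function $\xi_j(\lambda)$ is positive and nonincreasing. For $\ell\ge1$ and $k\ge0$,*

$$\|g-Hw_{\ell-1}(\lambda)\|^2=\lambda^2\|w_{\ell-1}(\lambda)\|^2+\xi_\ell(\lambda)^2+\operatorname{dist}(g,\mathcal R_\ell)^2, \tag{2.4}$$

$$\sum_{j=k+1}^N\frac{\xi_j(\lambda)^2}{D_j(\lambda)}\le\|x(\lambda)-w_k(\lambda)\|_\lambda^2. \tag{2.5}$$

**PROOF.** The $D_j$ are the pivots in the factorization $J+\lambda I=L\operatorname{diag}(D_j)L^T$ with $L$ unit lower bidiagonal, and $\xi=L^{-1}d$. The pivots are positive. Induction in (2.3) shows that they increase with $\lambda$, and then that the $\xi_j$ are positive and nonincreasing.

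For $1\le k\le N$, the coordinate vector of $w_k(\lambda)$ is $(J_k+\lambda I)^{-1}[d_1,\dots,d_k]^T$. Its last entry is $\xi_k/D_k$. By the Galerkin condition, the projection of $g-Hw_{\ell-1}$ onto $\mathcal R_{\ell-1}$ is $\lambda w_{\ell-1}$. For $2\le\ell\le N$, its component along $u_\ell$ is $d_\ell+b_{\ell-1}\xi_{\ell-1}/D_{\ell-1}=\xi_\ell$. For $\ell=1$ this component is $d_1=\xi_1$, and for $\ell>N$ it is absent. Finally, $Hw_{\ell-1}\in\mathcal R_\ell$, so the part orthogonal to $\mathcal R_\ell$ is that of $g$. This proves (2.4).

The factorization gives $\|w_k\|_\lambda^2=\sum_{j\le k}\xi_j^2/D_j$. Now (2.5) follows from

$$\|x(\lambda)-w_k\|_\lambda^2=\|x(\lambda)\|_\lambda^2-\|w_k\|_\lambda^2\ge\|w_N\|_\lambda^2-\|w_k\|_\lambda^2.\qquad\square$$

Inequality (2.5) is the analogue of the energy identity of Hestenes and Stiefel [6]. The difference from their setting lies in the inhomogeneous terms $d_{j+1}$ in (2.3). They can keep $\xi_j$ large long after the conjugate gradient method for (1.3) has converged.

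## 3 An upper bound for the number of steps

Residual polynomials for (1.3) associated with $\mathcal R_k$ must take the value one at both $-\lambda$ and $0$. We build them from the classical Jackson kernel. For an integer $m\ge1$, let

$$\Delta=\Big(1+\frac1{\lambda_-m^2}\Big)\Big(\varepsilon+\frac1{m^2}\Big). \tag{3.1}$$

**LEMMA 3.1.** *Let the problem be admissible and let $\lambda\ge\lambda_-$. There is $z\in\mathcal R_{2m-2}$ with $\|g-(H+\lambda I)z\|\le\Delta$. For $\ell\ge2m-1$, we have $\operatorname{dist}(g,\mathcal R_\ell)\le\Delta$ and*

$$\|x(\lambda)-x_\ell(\lambda)\|_\lambda^2+\|x_\ell(\lambda)-w_{\ell-1}(\lambda)\|_\lambda^2
=\|x(\lambda)-w_{\ell-1}(\lambda)\|_\lambda^2\le\frac{\Delta^2}{\lambda}. \tag{3.2}$$

**PROOF.** Define the polynomial $F$ of degree $2m-2$ by

$$F(\sin^2\vartheta)=\Big(\frac{\sin m\vartheta}{m\sin\vartheta}\Big)^4.$$

On $[0,1]$ it satisfies $0\le F(t)\le1$, $tF(t)\le m^{-2}$, and $t^2F(t)\le m^{-4}$. Its zeros lie in $(0,1]$ and $F(0)=1$, so $F(-\lambda)\ge1$. Put

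$$P(t)=(1+ct)F(t),\qquad c=\frac1\lambda\Big(1-\frac1{F(-\lambda)}\Big)\in[0,1/\lambda].$$

Then $P(0)=P(-\lambda)=1$. Thus $1-P(t)=(t+\lambda)S(t)$, where $S$ has degree at most $2m-2$ and $S(0)=0$. The vector $z=S(H)g$ lies in $\mathcal R_{2m-2}$, and

$$g-(H+\lambda I)z=P(H)H\hat x+P(H)e.$$

On $[0,1]$, both $|P(t)|$ and $m^2t|P(t)|$ are at most $1+1/(\lambda m^2)$. This proves the first claim. The distance bound follows because $(H+\lambda I)z\in\mathcal R_{2m-1}$.

The equality in (3.2) is Galerkin orthogonality, since $\mathcal R_{\ell-1}\subset\mathcal K_\ell$. For the inequality, note that $w_{\ell-1}(\lambda)$ minimizes the energy error over $\mathcal R_{\ell-1}$ and that $\|x(\lambda)-z\|_\lambda^2\le\|g-(H+\lambda I)z\|^2/\lambda$. □

**THEOREM 3.2.** *Uniformly over admissible problems,*

$$\ell_2\le2\rho^{-3/5}+3+(1+o(1))\,\frac{(\varepsilon+\rho^{6/5})^2}{4\kappa^2\rho^3}. \tag{3.3}$$

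**PROOF.** Let $m=\lceil\rho^{-3/5}\rceil$ and $k=2m-2$. Then

$$\Delta\le(1+o(1))(\varepsilon+\rho^{6/5})=o(\rho).$$

Define $X>0$ by $X^2=\eta^2\rho^2-(\rho+\Delta)^2-\Delta^2$. Thus $X=(1+o(1))\kappa\rho$, and $X>\Delta$ for small $\varepsilon$.

Suppose that Method 2 has not stopped in steps $1,\dots,M$, where $M\ge k+2$. Let $k+1\le\ell\le M$. By (1.4) and (3.2),

$$\lambda_\ell\|w_{\ell-1}(\lambda_\ell)\|\le\rho+\Delta.$$

Since (1.5) fails, (2.4) and Lemma 3.1 give $\xi_\ell(\lambda_\ell)>X$. In particular $M\le N$. By monotonicity and (2.1),

$$\xi_\ell(\lambda_-)>X,\qquad k+1\le\ell\le M.$$

From now on, all quantities are evaluated at the fixed parameter $\lambda_-$.

For $k+1\le j<M$ we have $d_{j+1}\le\operatorname{dist}(g,\mathcal R_{k+1})\le\Delta$. Hence (2.3) yields

$$\frac{\xi_j^2}{D_j}=\frac{\xi_j(\xi_{j+1}-d_{j+1})}{b_j}\ge\frac{X(X-\Delta)}{b_j}.$$

Summing, and using (2.5) and (3.2), we obtain

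$$X(X-\Delta)\sum_{j=k+1}^{M-1}\frac1{b_j}\le\frac{\Delta^2}{\lambda_-}. \tag{3.4}$$

Consider the principal submatrix of $J$ with indices $k+1,\dots,M$. It has order $p=M-k$ and eigenvalues in $[0,1]$. Evaluate its quadratic form at $[1,1,1,\dots]^T$ and at $[1,-1,1,\dots]^T$. With sums taken over the entries of this submatrix, we get

$$\sum a_j-2\sum b_j\ge0,\qquad\sum a_j+2\sum b_j\le p.$$

Therefore $\sum b_j\le p/4$. By the Cauchy–Schwarz inequality, the sum in (3.4) is at least $4(p-1)^2/p\ge4(p-2)$. It follows that

$$M\le2m+\frac{\Delta^2}{4\lambda_-X(X-\Delta)}.$$

Thus $\ell_2$ exceeds the right-hand side by at most one, which proves (3.3). □

The terms $\varepsilon$ and $\rho^{6/5}$ in (3.3) come from the data error and from the exact data, respectively. They are equal when $s=5/6$.

## 4 Problems that attain the bound

We prescribe the coefficients $d_j$ and build the matrix around them. The parametrization below is that of a Stieltjes string with masses $d_j^2$; see [3]. Tridiagonal matrices are also a standard source of lower bounds for Krylov methods; cf. [12].

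Let $d_1,\dots,d_n$ and $c_0,\dots,c_{n-1}$ be positive, and let $c_n=0$. Define $g$ and the symmetric tridiagonal matrix $H$ by

$$g=[d_1,\dots,d_n]^T,\qquad H_{jj}=\frac{c_{j-1}+c_j}{d_j^2},\qquad H_{j,j+1}=-\frac{c_j}{d_jd_{j+1}}. \tag{4.1}$$

Put $f=\sum_{j=2}^nd_j^2$ and $r_j=\sum_{i=1}^{j-1}1/c_i$. Let $g^{[k]}$ be obtained from $g$ by setting all entries after the $k$th to zero.

**LEMMA 4.1.** *The problem (4.1) has the following properties.*

*(i) $H$ is positive definite, $Hg=(c_0/d_1)e_1$, and*

$$(H^{-1})_{ij}=d_id_j\big(1/c_0+r_{\min\{i,j\}}\big).$$

*In the notation of Section 2, $N=n$, $u_j=e_j$, and $J=H$.*

*(ii) Let $\|g\|>\rho$ and $\bar\theta=c_0/\|g\|^2$. Then $\lambda_1=\rho\bar\theta/(\|g\|-\rho)$. If $f(1+f/d_1^2)\le\kappa^2\rho^2$, then $\ell_1=1$.*

*(iii) Assume that $d_2\ge\dots\ge d_n$, and that $c_j\ge b\,d_{j+1}^2$ for $1\le j<n$ and some $b>0$. Then, for $1\le k\le n$,*

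$$H^{-1}g^{[k]}=\alpha_kg+v^{[k]},\qquad\alpha_k=\|g^{[k]}\|^2/c_0,$$

*where $v^{[k]}_1=0$ and $0\le v^{[k]}_j\le d_j\,k\min\{j,k\}/b$.*

**PROOF.** The matrix $\operatorname{diag}(d)\,H\operatorname{diag}(d)$ has the quadratic form $c_0y_1^2+\sum_{j<n}c_j(y_{j+1}-y_j)^2$. It is therefore positive definite, and it maps the vector of ones to $c_0e_1$. Direct multiplication shows that its inverse has the entries $1/c_0+r_{\min\{i,j\}}$. This gives (i).

Since $g^THg=c_0$, we have $x_1(\lambda)=g/(\bar\theta+\lambda)$. This yields the formula for $\lambda_1$. Moreover,

$$\|g-(H+\lambda I)x_1(\lambda)\|^2\le\frac{\|Hg-\bar\theta g\|^2}{\bar\theta^2}=\frac{f\|g\|^2}{d_1^2}.$$

Now (ii) follows from (2.2).

By (i), $v^{[k]}_j=d_j\sum_{i\le k}d_i^2r_\mu$ with $\mu=\min\{i,j\}$. Terms with $\mu=1$ vanish. For $\mu\ge2$, the assumptions give $d_i\le d_\mu$ and $r_\mu\le\mu/(bd_\mu^2)$. Each term of the sum is thus at most $\min\{j,k\}/b$. □

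**Example 4.1.** Fix $0<\delta<1/4$ and an integer $K\ge10\eta^2/\kappa^2$. Introduce the constants

$$b=\frac1{4+2K^{-2}},\qquad\theta=\frac{3^{-2K}}{4(K+1)},$$

and note that $b>1/5$. Further, let

$$\lambda_+=\frac\rho{1-2\delta},\qquad\omega=\sqrt{\lambda_+/b},\qquad
\sigma=\rho\sqrt{\eta^2-(1-2\delta)^2},\qquad\tau_j=\omega+\frac3{j+K}.$$

In (4.1), choose

$$d_1=(1-\delta)\theta,\qquad d_j=\sigma\tau_j\quad(2\le j\le n),$$

$$c_0=\theta d_1^2,\qquad c_j=b\sigma^2\tau_j\tau_{j+1}\quad(1\le j<n).$$

The order $n=n(\varepsilon)\ge2$ will be specified later, subject to $n\rho\to0$. The entries of $H$ are

$$a_1=\theta+O(\rho^2),\qquad b_1=b\sigma\tau_1/d_1=O(\rho),\qquad a_n=b\tau_{n-1}/\tau_n\le2b,$$

and, for $2\le j<n$,

$$b_j=b,\qquad a_j=b(2+V_j),\qquad
0\le V_j=\frac{\tau_{j-1}-2\tau_j+\tau_{j+1}}{\tau_j}\le\frac2{(j+K)^2-1}. \tag{4.2}$$

Thus, apart from its first and last rows, $H$ is close to a multiple of the second difference matrix. □

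**PROPOSITION 4.2.** *For all sufficiently small $\varepsilon$, the problem of Example 4.1 satisfies $\|H\|\le1$, $\|g\|>\eta\rho$, and $\ell_1=1$. If, in addition, $g$ has a decomposition (1.1) with $\|\hat x\|\le1$ and $\|e\|\le\varepsilon$, then $\ell_2>n$.*

**PROOF.** The bound on $\|H\|$ follows from (4.2) and Gershgorin's theorem. Also $\|g\|\ge d_1>\eta\rho$. Since $\sigma\le\eta\rho$ and $\omega^2n\to0$,

$$f\le\sigma^2\big(\omega\sqrt n+3K^{-1/2}\big)^2\le(0.9+o(1))\kappa^2\rho^2. \tag{4.3}$$

Lemma 4.1(ii) now gives $\ell_1=1$. It also gives $\lambda_1\le\rho\theta/(d_1-\rho)\le\lambda_+$ once $\rho\le\delta\theta$.

We claim that

$$\xi_j(\lambda_+)\ge\sigma,\qquad2\le j\le n. \tag{4.4}$$

Evaluate (2.3) at $\lambda_+=b\omega^2$, and assume that $\omega<1/3$. Put $q_j=b/D_j$ and $\zeta_j=\omega+2/j$. We first show that

$$q_j\ge1-\zeta_j,\qquad2\le j<n. \tag{4.5}$$

For $j=2$ the right-hand side is negative. Let $3\le j<n$, and assume (4.5) for $j-1$. Both $V_j$ and $\zeta_{j-1}-\zeta_j$ are at most $2/(j(j-1))$. Hence

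$$\frac1{q_j}=2+V_j+\omega^2-q_{j-1}\le1+\zeta_j+\omega^2+\frac4{j(j-1)}.$$

On the other hand, $2/j<\zeta_j<1$, so

$$\frac1{1-\zeta_j}=1+\zeta_j+\frac{\zeta_j^2}{1-\zeta_j}\ge1+\zeta_j+\omega^2+\frac4{j(j-2)}.$$

This proves (4.5).

For small $\varepsilon$ we have $D_1\le2\theta$. Therefore

$$\xi_2\ge\frac{b_1d_1}{D_1}\ge\frac{3b\sigma}{2\theta(K+1)}\ge3^{2K}\sigma.$$

Moreover, $q_j\ge1/(2+V_j+\omega^2)\ge1/3$ for $2\le j<n$. So (4.4) holds for $j\le2K+2$. For $j\ge2K+2$ we have $\tau_{j+1}\ge\zeta_j$. If $\xi_j\ge\sigma$, then (2.3) and (4.5) give

$$\xi_{j+1}\ge\sigma\zeta_j+(1-\zeta_j)\sigma=\sigma.$$

This establishes (4.4).

Now let the problem be admissible, and let $2\le\ell\le n$. By (2.1), $\lambda_-\le\lambda_\ell\le\lambda_+$, so $\xi_\ell(\lambda_\ell)\ge\sigma$. The coordinates of $w_{\ell-1}(\lambda_\ell)$ are nonnegative. The first Galerkin equation therefore shows that the first coordinate is at least $d_1/(a_1+\lambda_+)=1-\delta-o(1)$. Hence

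$$\lambda_\ell\|w_{\ell-1}(\lambda_\ell)\|>(1-2\delta)\rho$$

for small $\varepsilon$, uniformly in $\ell$. By (2.4), the squared residual norm exceeds $(1-2\delta)^2\rho^2+\sigma^2=\eta^2\rho^2$. For $\ell=1$ the residual is $g$. Thus (1.5) fails for all $\ell\le n$. □

It remains to find how large $n$ can be without losing admissibility. Put

$$G(k)=\sigma\big(\omega\sqrt n+5k^{-1/2}\big).$$

Lemma 4.1(iii) applies to Example 4.1. We use the triangle inequality together with $\sum_{j>k}j^{-2}\le1/k$ and $\sum_j\min\{j,k\}^2/j^2\le2k$. For $1\le k\le n$, this gives

$$\|g-g^{[k]}\|\le G(k),\qquad\|v^{[k]}\|\le5k^2G(k). \tag{4.6}$$

By (4.3), uniformly in $k$,

$$\alpha_k=(1+o(1))/\theta,\qquad\alpha_k\|g\|=1-\delta+o(1). \tag{4.7}$$

**THEOREM 4.3.** *Let $L(\varepsilon)$ be the maximum of $\ell_2$, either over all admissible problems or over all admissible problems with $\ell_1=1$. In both cases, as $\varepsilon\to0$,*

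$$L(\varepsilon)=\Theta(\varepsilon^{-3s/5})\quad\text{if }0<s\le\tfrac56,\qquad\qquad
L(\varepsilon)\sim\frac{\varepsilon^{2-3s}}{4(\eta^2-1)}\quad\text{if }\tfrac56<s<1.$$

**PROOF.** If $s\le5/6$, then $\varepsilon\le\rho^{6/5}$. If $s>5/6$, then $\rho^{6/5}=o(\varepsilon)$ and $\rho^{-3/5}=o(\varepsilon^2\rho^{-3})$. The upper bounds therefore follow from Theorem 3.2. For the lower bounds we use Example 4.1.

Let $s\le5/6$. Choose $n=\lfloor c\rho^{-3/5}\rfloor$ with a constant $c>0$, so that $n\rho\to0$. Take $e=0$ and $\hat x=H^{-1}g$. By (4.6) with $k=n$,

$$\|v^{[n]}\|\le C\big(c^{5/2}+c^{3/2}\rho^{1/10}\big),$$

where $C$ does not depend on $c$. Fix $c$ so small that this is at most $\delta/2$. Then (4.7) gives $\|\hat x\|\le1$ for small $\varepsilon$. Proposition 4.2 yields $\ell_1=1$ and $\ell_2>n$.

Let $s>5/6$. Choose

$$n=\Big\lfloor\frac{(1-\delta)^2\varepsilon^2}{\sigma^2\omega^2}\Big\rfloor,\qquad
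k_0=\Big\lceil\Big(\frac{20\eta\rho}{\delta\varepsilon}\Big)^2\Big\rceil. \tag{4.8}$$

Then $n$ has order $\varepsilon^{2-3s}$ and $k_0$ has order $\varepsilon^{2s-2}$. Thus $n\rho\to0$, and $k_0\le n$ for small $\varepsilon$. Moreover,

$$G(k)\le(1-\delta)\varepsilon+5\eta\rho k^{-1/2},\qquad G(k_0)\le(1-3\delta/4)\varepsilon. \tag{4.9}$$

Take $\hat x=H^{-1}g^{[k_0]}$ and $e=g-g^{[k_0]}$. By (4.6), $\|e\|\le\varepsilon$ and

$$\|v^{[k_0]}\|\le5k_0^2\varepsilon=O(\varepsilon^{4s-3})=o(1).$$

Hence $\|\hat x\|=1-\delta+o(1)$, and the problem is admissible. Proposition 4.2 gives $\ell_1=1$ and

$$\ell_2>n\sim\frac{(1-\delta)^2(1-2\delta)\,b}{\eta^2-(1-2\delta)^2}\,\varepsilon^{2-3s}.$$

The coefficient tends to $1/(4(\eta^2-1))$ as $\delta\to0$ and $K\to\infty$. □

**REMARK 4.1.** In the example for $s>5/6$, both $x_1(\lambda_1)$ and $\hat x$ equal $g/\theta+o(1)$. The error after the single step of Method 1 therefore tends to zero.

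Method 2 is intended for smooth solutions. The next result shows that, for $s$ close to one, smoothness does not remove the delay.

**THEOREM 4.4.** *Let $5/6<s<1$, $0\le\nu\le(4s-3)/(4-4s)$, and $0<c<1/(4(\eta^2-1))$. There is a constant $C$ such that, for all sufficiently small $\varepsilon$, some admissible problem satisfies*

$$\hat x=H^\nu z,\qquad\|z\|\le C,\qquad\ell_1=1,\qquad\ell_2\ge c\,\varepsilon^{2-3s}.$$

**PROOF.** Use Example 4.1 with (4.8), and fix $\delta$ and $K$ so that $n\ge c\,\varepsilon^{2-3s}$ for small $\varepsilon$. We change only the splitting of $g$ into exact data and error. This does not affect $\ell_1$ or $\ell_2$.

Let $E_t$ be the spectral projector of $H$ for the interval $[0,t]$. Apply it to

$$g=(g-g^{[k]})+\alpha_kHg+Hv^{[k]}.$$

By (4.6),

$$(1-\alpha_kt)\|E_tg\|\le(1+5k^2t)\,G(k). \tag{4.10}$$

Put $t_0=\delta/(20k_0^2)$, which has order $\varepsilon^{4-4s}$. Then (4.9) and (4.10) with $k=k_0$ give $\|E_{t_0}g\|\le\varepsilon$ for small $\varepsilon$. Define

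$$e=E_{t_0}g,\qquad\hat x=H^{-1}(I-E_{t_0})g.$$

We have

$$\|\hat x\|\le\|H^{-1}g^{[k_0]}\|+\varepsilon/t_0=1-\delta+o(1),$$

so this splitting is admissible.

For $t_0\le t\le\theta/4$, apply (4.10) with $k=\min\{k_0,\lceil t^{-1/2}\rceil\}$. Here $\alpha_kt\le1/2$, $k^2t\le4$, and $k^{-1/2}=O(t^{1/4})$. Since $\varepsilon=O(\rho k_0^{-1/2})$, (4.9) gives $G(k)=O(\rho k^{-1/2})$. It follows that

$$\|E_tg\|=O(\rho\,t^{1/4}),\qquad t_0\le t\le\theta/4.$$

The part of the spectrum above $\theta/4$ makes a bounded contribution to $\|H^{-\nu}\hat x\|$. Summing over dyadic intervals in $(t_0,\theta/4]$, we obtain

$$\|H^{-\nu}\hat x\|^2=O\big(1+\rho^2t_0^{-2\nu-3/2}\big)=O\big(1+\varepsilon^{2s-(1-s)(8\nu+6)}\big).$$

The last exponent is nonnegative by the assumption on $\nu$. □

For $s=0.9$, Theorem 4.4 covers all $\nu\le3/2$. For $s\ge7/8$, it covers the case $\nu=1$, which is the smoothness used in the proof of [10, Theorem 2.2].

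## 5 An optimal choice of iterates in the range restricted subspaces

Part of the delay is caused by the Galerkin condition, and part is inherent in the subspaces. To separate the two, define *Method 3* as follows. In step $\ell$, its iterate minimizes $\|g-(H+\lambda_\ell I)x\|$ over $x\in\mathcal R_{\ell-1}$. The parameter (1.4) and the stopping test (1.5) are unchanged. This is a shifted version of MR-II, and it requires no matrix-vector products beyond those of Method 2. Denote its stopping index by $\ell_3$.

**THEOREM 5.1.** *Uniformly over admissible problems, $\ell_3=O(\varepsilon^{-s/2})$.*

**PROOF.** Choose $A>0$ with $3A^{-2}(1+A^{-2})<\eta-1$. Let $m=\lceil A\rho^{-1/2}\rceil$ and $\ell=2m-1$. By (3.1), $3\Delta\le(\eta-1)\rho$ for small $\varepsilon$.

Write $\lambda=\lambda_\ell$. Let $y$ be the iterate of Method 3 and put $r=g-(H+\lambda I)y$. Lemma 3.1 gives $\|r\|\le\Delta$, and hence $\lambda\|y-x(\lambda)\|\le\Delta$. By (3.2), also $\lambda\|x(\lambda)-x_\ell(\lambda)\|\le\Delta$. Using (1.4), we find

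$$\|g-Hy\|\le\|r\|+\lambda\|y\|\le\rho+3\Delta\le\eta\rho.\qquad\square$$

A lower bound of order $\varepsilon^{-s/2}$ over all admissible problems is classical [12]. The following theorem shows that, for the range restricted subspaces, it persists on problems that are trivial for Method 1.

**THEOREM 5.2.** *Let $n=\lfloor\kappa^{1/2}\varepsilon^{-s/2}/(10\eta)\rfloor$. For all sufficiently small $\varepsilon$, there is an admissible problem with $\ell_1=1$ for which no vector in $\mathcal R_{n-1}$ satisfies (1.5).*

**PROOF.** Let $h=\kappa\rho/\sqrt{2n}$. In (4.1), choose

$$d_1=2\eta\rho,\qquad c_0=3d_1^3,\qquad d_j=h\quad(2\le j\le n),\qquad c_j=h^2/4\quad(1\le j<n).$$

The entries $a_1$ and $b_1$ tend to zero. The other diagonal entries are at most $1/2$, and the other $b_j$ equal $1/4$. Hence $\|H\|\le1$ for small $\varepsilon$. Since $f\le\kappa^2\rho^2/2\le d_1^2/8$, we have $\|g\|\le1.07\,d_1$, and Lemma 4.1(ii) gives $\ell_1=1$.

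Take $e=0$ and $\hat x=H^{-1}g$. Lemma 4.1(iii) with $b=1/4$ yields

$$\|\hat x\|\le\frac{\|g\|^3}{c_0}+4n^2\sqrt f\le0.41+0.03<1.$$

The problem is thus admissible.

Let $p=H^{-1}e_n/d_n$. By Lemma 4.1(i), its entries are $p_j=d_j(1/c_0+4(j-1)/h^2)$. Therefore

$$p^Tg\ge\frac{d_1^2}{c_0},\qquad\|p\|\le\frac{\|g\|}{c_0}+\frac{4n^{3/2}}h,$$

and consequently

$$\frac{\|p\|}{p^Tg}\le\frac{1.07}{d_1}+\frac{24\sqrt2\,\eta n^2}{\kappa}\le\frac{0.535+0.34}{\eta\rho}<\frac1{\eta\rho}.$$

Every $x\in\mathcal R_{n-1}=\operatorname{span}\{e_1,\dots,e_{n-1}\}$ satisfies $p^THx=0$. It follows that $\|g-Hx\|\ge p^Tg/\|p\|>\eta\rho$. □

Theorem 5.2 applies to every method whose iterate in step $\ell$ lies in $\mathcal R_{\ell-1}$ and which stops by (1.5), whatever projection or regularization parameter it uses.

## 6 Conclusion and discussion

The cost of Method 2 cannot be bounded in terms of the cost of Method 1. Its worst case is given by (1.6). The exponent there changes form at $s=5/6$, inside the interval recommended in [10]. As $s\to1$ it tends to one, the exponent of unaccelerated Richardson iteration. Residual minimization restores the order $\varepsilon^{-s/2}$, and within the range restricted subspaces no further improvement in order is possible.

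These are worst-case statements over all spectra. The matrices of Example 4.1 resemble second difference matrices and do not model rapidly decaying eigenvalues, so the results do not conflict with the small iteration counts reported in [10]. Theorem 5.1 concerns the number of steps only, and we make no claim about the accuracy of Method 3. We have not determined the leading constant for $s\le5/6$, nor the worst case under source conditions outside the range of Theorem 4.4.
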